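\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\bE{{\mathbf{E}}}
\def\bR{{\mathbf{R}}}
\def\Prob{{\mathrm{Prob}}}
\def\Var{{\mathrm{Var}}}
\def\Tr{{\mathrm{Tr}}}
\def\sign{{\mathrm{sign}}}
\def\cB{{\mathcal{B}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{``Generalized'' generalized linear models with memory:\\ A phase transition in parameter recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a Bernoulli spatio-temporal process must be observed before its parameters can be recovered. The process has $L$ locations, memory depth $d$, and a sigmoidal link of maximal slope 1. The parameters of each location have $\ell_1$-norm at most $b$; no sparsity, stationarity or eigenvalue condition is imposed. For $b\neq1$, the minimax sample size for $\ell_1$-accuracy $\delta$ is $\delta^{-2}(dL\max\{1,b\}^d)^{2}$, up to an arbitrarily small change of the outer exponent. For $b>1$, the lower bound requires $L$ to exceed a power of $d$. At $b=1$ the sample size is still polynomial. Thus, Dobrushin's threshold separates polynomial from exponential sample complexity. The upper bounds are attained by the variational inequality estimate and rest on a reverse form of the Dobrushin variance inequality. The lower bound comes from a network that cancels its own noise to exponential accuracy.
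\end{abstract}

\section{Introduction}

Our goal is to find the sample complexity of parameter recovery in generalized generalized linear models (GGLM) for binary spatio-temporal data. In these models, studied by Juditsky, Nemirovski, Xie and Xu \cite{JNXX23} following \cite{JN19,JNXX20}, the regressors are the past states of the process itself. The parameters are estimated by solving a monotone variational inequality (VI), and the error is bounded in terms of the modulus of strong monotonicity of an empirical vector field. This modulus can be evaluated once the data are collected. Whether it will be large enough to be useful is left open in both \cite{JNXX20} and \cite{JNXX23}, because of the dependence between successive regressors.

This paper answers that question. Let the parameters of each of the $L$ locations have $\ell_1$-norm at most $b$, and let $d$ be the memory depth. For $b<1$, dependence costs almost nothing: about $(dL)^2/\delta^2$ observations give $\ell_1$-accuracy $\delta$, as they would with independent regressors. For $b>1$, this number is multiplied by about $b^{2d}$, and on networks of size polynomial in $d$ no estimate does better. The VI estimate is near-minimax in both regimes.

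The usual route to such guarantees is an eigenvalue condition. For $d=1$ it follows from conditional independence of the locations \cite{HRW19}. Mark, Raskutti and Willett \cite{MRW18} assume it for saturated Poisson processes and verify it for ARMA$(1,1)$ and sparse AR$(2)$ models. Pandit et al.\ \cite{Pandit19} treat approximately sparse Bernoulli processes with any $d$. They assume a contraction condition and, in addition, a lower bound on the spectral density, whose control they describe as a nontrivial question. We derive the required eigenvalue bound from the $\ell_1$-constraint alone and show that its exponential rate is exact.

The threshold $b=1$ is that of Dobrushin's condition \cite{Dob68}, but the obstacle above it is not slow mixing: in our hard instances, observations more than $d$ steps apart are independent. The obstacle is that a nonlinear network with $b>1$ can amplify small signals and can use this ability to make its own states almost linearly dependent.

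Section \ref{sec:model} sets up the model, and Section \ref{sec:main} describes the estimate and states the main result. Section \ref{sec:upper} proves the performance guarantees. Section \ref{sec:lower} builds the hard processes. We end with the questions that remain.

\vspace{.1in}
\noindent{\bf Notation:} For a sequence $x$, we write $x_{<i}$ and $x_{\leq i}$ for its initial segments. Inequalities between vectors are entrywise, and $\succeq$ is the semidefinite order. The oscillation of a function is its maximum minus its minimum, and $f^k$ is the $k$-th iterate of $f$. For a random variable, $\|\cdot\|_q$ is the $L^q$-norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the link $\phi$, on $b$, and on a tolerance $\eta\in(0,1)$; they may change from line to line.

\section{Bernoulli Spatio-Temporal GGLM}\label{sec:model}

\subsection{Situation and goal}

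We consider the Bernoulli process of \cite[Section 5]{JNXX23}, with the two states encoded by $\pm1$.
\begin{quote}
We observe $\zeta_t=[\omega_{t1};\ldots;\omega_{tL}]\in\{-1,1\}^L$ for $-d+1\leq t\leq N$. Put $n=dL$ and $h_t=[1;\zeta_{t-1};\ldots;\zeta_{t-d}]\in\bR^{n+1}$. For $t\geq1$, given the past $\zeta^{t-1}$, the entries of $\zeta_t$ are independent, and
\begin{equation}\label{model}
\bE\{\omega_{tk}\,|\,\zeta^{t-1}\}=\phi(h_t^T\beta_k)=\phi\Big(\beta_k^0+\sum_{s=1}^d\sum_{\ell=1}^L\beta^s_{k\ell}\,\omega_{t-s,\ell}\Big),
\end{equation}
where
\begin{itemize}
\item $\beta=(\beta_1,\ldots,\beta_L)$ is an unknown point of $\cB=\{\beta:\max_k\|\beta_k\|_1\leq b\}$, with $b>0$ known;
\item the known link $\phi$ is continuously differentiable on $[-b,b]$ and satisfies $\phi(0)=0$, $|\phi|<1$ and $0<\phi'\leq1$ there;
\item the initial fragment $\zeta_{-d+1},\ldots,\zeta_0$ has an arbitrary distribution.
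\end{itemize}
We want to recover $\beta$ in the norm $\|x\|=\max_k\|x_k\|_1$, which is the largest error of the linear predictor over all locations and all possible histories.
\end{quote}
The {\sl sample complexity} $N_*(\delta)$ is the smallest $N$ for which some estimate satisfies $\Prob\{\|\widehat\beta-\beta\|>\delta\}\leq1/10$ for every $\beta\in\cB$ and every initial distribution. We set
\[
\gamma=\min_{[-b,b]}\phi',\qquad p_0=\tfrac12\big(1-\max_{[-b,b]}|\phi|\big),
\]
so that each state of each location has conditional probability at least $p_0$.

We call a link {\sl sigmoidal} if it is odd and real-analytic on $\bR$, concave on $\bR_+$, and satisfies $|\phi|<1$, $\phi'>0$ and $\phi'(0)=1$. Such a link meets the above requirements for every $b$.

\subsection{Connection with GLM and Ising models}

The logistic model corresponds to the sigmoidal link $\phi=\tanh$. In the usual $0/1$ encoding, its interaction coefficients are four times ours. The probit model corresponds to $\phi(x)=\mathrm{erf}(\sqrt\pi x/2)$, which is also sigmoidal. For the identity link of \cite{JNXX20}, keeping the probabilities in $[p_0,1-p_0]$ is the same as taking $b=1-2p_0$, so this model always lies below the threshold.

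Ising models with bounded $\ell_1$-weights can be learned from polynomially many observations at every fixed temperature, whether from independent samples \cite{Bre15,KM17} or from Glauber dynamics \cite{BGS14,GM23}. There the weights are symmetric, so every variable stays random when all the others are revealed. In (\ref{model}) only the incoming weights are bounded, and a state can be almost determined by its descendants. This matters for parameter recovery, as opposed to learning the distribution of the outputs, for which see \cite{DMM26}.

\section{Convex parameter recovery}\label{sec:main}

With unit weights, the vector field of \cite{JNXX23} splits into the blocks
\[
F_k(x)={1\over N}\sum_{t=1}^Nh_t\left[\phi(h_t^Tx)-\omega_{tk}\right],\qquad \|x\|_1\leq b.
\]
The {\sl VI estimate} is any $\widehat\beta\in\cB$ such that $\langle F_k(\widehat\beta_k),x-\widehat\beta_k\rangle\geq0$ for all $k$ and all $x$ with $\|x\|_1\leq b$. Each $F_k$ is the gradient of a convex function, so $\widehat\beta$ exists and is found by convex minimization. Moreover,
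\begin{equation}\label{mono}
\langle F_k(x)-F_k(y),x-y\rangle\geq\gamma\,(x-y)^T\Gamma(x-y),\qquad \Gamma={1\over N}\sum_{t=1}^Nh_th_t^T.
\end{equation}
Our main result is expressed through the quantity
\[
\kappa_*=dL\max\{1,b\}^d.
\]

\begin{theorem}[Sample complexity of parameter recovery]\label{main}
Let $\eta\in(0,1)$ and $0<\delta\leq\min\{b/8,\sqrt{p_0}/32\}$.
\par{\rm(i)} Let $b\neq1$. For every $\beta\in\cB$, every initial distribution, every $N\geq1$ and every $\epsilon\in(0,1)$, the VI estimate satisfies, with probability at least $1-\epsilon$,
\begin{equation}\label{upper}
\|\widehat\beta-\beta\|\leq C\kappa_*^{1+\eta}\sqrt{\ln(2/\epsilon)/N}.
\end{equation}
For $b=1$, the same holds with $(dL)^{5/2}$ in place of $\kappa_*^{1+\eta}$.
\par{\rm(ii)} If $L\geq2$, then $N_*(\delta)\geq c\,(dL)^2/\delta^2$.
\par{\rm(iii)} If $\phi$ is sigmoidal, $b>1$ and $L\geq\max\{2,d^{C}\}$, then $N_*(\delta)\geq c\,\kappa_*^{2-\eta}/\delta^2$.
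\end{theorem}

\noindent{\bf Remark.} For a sigmoidal link and $b\neq1$, with $L$ as in (ii) or (iii), we obtain
\[
c\,\kappa_*^{2-\eta}\leq\delta^2N_*(\delta)\leq C\kappa_*^{2+\eta}.
\]
Together with the case $b=1$, this shows that {\sl $N_*(\delta)$ is bounded by a polynomial in $d$ and $L$ if and only if $b\leq1$.} The exponential lower bound is not an effect of the $\ell_1$-norm: it also applies to detecting a single interaction of constant strength (Section \ref{sec:embed}). \hfill$\Box$

\section{Performance Guarantees}\label{sec:upper}

We first bound from below the variance of linear forms of dependent variables, and then convert this bound into a recovery guarantee.

\subsection{Anti-concentration of linear forms}

Let $X_1,\ldots,X_n$ take values in a finite set $Z$ with at least two elements, so that categorial processes are covered as well. Write $p_i(z|x)=\Prob\{X_i=z\,|\,X_{<i}=x_{<i}\}$. Assume that, for all $i$, $z$, $x$, $y$,
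\begin{equation}\label{dob}
p_i(z|x)\geq p_0>0,\qquad {1\over2}\sum_{z\in Z}|p_i(z|x)-p_i(z|y)|\leq\sum_{l<i}A_{il}\,\mathbf{1}\{x_l\neq y_l\},
\end{equation}
where $A$ is nonnegative and strictly lower triangular. Put $T(\rho)=(I-\rho A)^{-1}=\sum_{m\geq0}\rho^mA^m$. Let $S=S(X)=\sum_ig_i(X_i)$, and let $u_i$ be the oscillation of $g_i$. In this subsection, $c$ and $C$ depend only on $p_0$, $\rho$ and $\eta$.

\begin{proposition}[Reverse Dobrushin inequality]\label{reverse}
Assume {\rm(\ref{dob})}.
\par{\rm(i)} Let $\rho>1$ and $\eta>0$. Let $\tau$ be the largest row sum of $T(\rho)$, and let $\tau_j$ be its $j$-th column sum. Then
\begin{equation}\label{rev}
\Var\,S\geq{c\over\tau\,(n\tau)^{\eta}}\sum_{j=1}^n{u_j^2\over\tau_j}.
\end{equation}
\par{\rm(ii)} If all row sums of $A$ are at most $1$, then $\Var\,S\geq c\,n^{-8/3}\|u\|_2^2$, with $c$ depending only on $p_0$.
\end{proposition}

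\noindent{\bf Remark.} The classical coupling method \cite{CCKR07,KR08} gives the upper bound $\Var\,S\leq{1\over4}\|T(1)^Tu\|_2^2$. Item (i) says that a resolvent of the same matrix also controls the variance from below. The proof uses the same coupling with one change. We alter one variable and forbid all later variables of comparable or greater importance to react. For a well-chosen variable, this prohibition is cheap, and the remaining variables are too weak to offset the alteration. \hfill$\Box$

\vspace{.1in}
\noindent{\sl Proof} of Proposition \ref{reverse}. We may assume $u\neq0$.

\paragraph{Two couplings.} Fix an index $j$, two states $z\neq z'$, and a set $H\subset\{j+1,\ldots,n\}$ of {\sl heavy} indices. The other indices $i>j$ are {\sl light}. Draw $X_{<j}=X'_{<j}$ from the original distribution, set $X_j=z$ and $X_j'=z'$, and generate the pairs $(X_i,X_i')$, $i>j$, in order. Let $a_i$ be the total variation distance between $p_i(\cdot|X)$ and $p_i(\cdot|X')$, and let $\Delta_i=\mathbf{1}\{X_i\neq X_i'\}$.
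\begin{itemize}
\item Under $P$, every pair is drawn from a maximal coupling of these two distributions. It equals $(y,y)$ with probability $\min\{p_i(y|X),p_i(y|X')\}$, and $\Delta_i=1$ with probability $a_i$.
\item Under $Q$, light pairs are drawn in the same way. At a heavy index we draw $X_i$ from $p_i(\cdot|X)$ and set $X_i'=X_i$.
\end{itemize}
We use three properties of these laws.

(a) After step $j$, conditionally on the joint past, $X$ follows the kernels $p_i$ under both laws. So does $X'$, except at heavy indices under $Q$. In particular, under $P$ each of $X$ and $X'$ has density at most $1/p_0$ with respect to the original distribution.

(b) We have $dQ/dP\leq\exp\{p_0^{-1}\sum_{i\in H}a_i\}$, since each heavy index contributes a factor of at most $1+a_i/p_0$.

(c) Under both laws, $\bE\{\Delta_i\,|\,X_{<j}\}\leq T(1)_{ij}$. This follows by induction from $a_i\leq\sum_lA_{il}\Delta_l$.

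\paragraph{(i), Step 1: weights.} Let $V_i(x)=\bE\{S\,|\,X_{\leq i}=x_{\leq i}\}$ under the original distribution. Let $r_i(x)$, a function of $x_{<i}$, be the oscillation of $V_i$ in $x_i$, and put $\sigma_i=\|r_i\|_2$. Norms of $r_i$ always refer to the original distribution. By orthogonality of martingale differences,
\[
\Var\,S=\sum_i\bE\,\Var\{V_i\,|\,X_{<i}\}\geq{p_0\over2}\sum_i\sigma_i^2.
\]
Since $S$ is nonconstant, $\sigma\neq0$, and we scale $S$ so that $\sum_i\sigma_i^2=1$. Define
\[
w_j=\sum_iT(\rho)_{ij}\,(\sigma_i+n^{-1/2}),\qquad \Lambda=\max_i{u_i\over w_i},\qquad\Omega={\max_iw_i\over\min_iw_i}.
\]
Then $n^{-1/2}\leq w_j\leq2\tau_j\leq2n\tau$, so $\Omega\leq2(n\tau)^2$. By the Cauchy--Schwarz inequality,
\[
\sum_j{w_j^2\over\tau_j}\leq\sum_{i,j}T(\rho)_{ij}(\sigma_i+n^{-1/2})^2\leq4\tau.
\]
Hence (\ref{rev}) will follow from
\begin{equation}\label{goal}
\Lambda^2\leq C\Omega^{\eta/2}.
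\end{equation}
We may assume $\Lambda\geq1$.

The definition of $w$ gives $w\geq\sigma$ and $A^Tw\leq w/\rho$. Therefore
\begin{equation}\label{super}
T(1)^Tw\leq T(\sqrt\rho)^Tw\leq Bw,\qquad B=(1-\rho^{-1/2})^{-1}.
\end{equation}
Properties (a) and (c), applied to $P$ started at the index $i$, give $r_i\leq[T(1)^Tu]_i\leq B\Lambda w_i$ everywhere. Fix $q\geq2$ with $p_0^{-1/q}\leq\sqrt\rho$. Interpolating between the last bound and $\|r_i\|_2\leq w_i$, we get
\begin{equation}\label{rq}
\|r_i\|_q\leq(B\Lambda)^{1-2/q}w_i.
\end{equation}

\paragraph{Step 2: the variable to be altered.} Put
\[
\nu=\rho\ln\rho-\rho+1>0,\qquad\alpha={\eta\over2q\,(1+2/(\nu p_0))},\qquad\chi=(4B)^{-1/\alpha}.
\]
Let $j$ maximize $u_j/w_j^{1+\alpha}$. Then $u_i\leq u_j(w_i/w_j)^{1+\alpha}$ for all $i$, whence
\begin{equation}\label{Lam}
\Lambda w_j\leq\Omega^\alpha u_j.
\end{equation}
Set $v_i=w_i/(\chi w_j)$ and $H=\{i>j:v_i>1\}$, and choose $z,z'$ with $g_j(z)-g_j(z')=u_j$. For light $i$ we have $u_i\leq u_jw_i/(4Bw_j)$. By (c) and (\ref{super}),
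\[
\bE_Q\{S(X)-S(X')\}\geq u_j-\sum_{i\ \mathrm{light}}T(1)_{ij}u_i\geq\tfrac34u_j.
\]
On the other hand, by (a), the sequence $V_i(X)$, $i\geq j$, is a $Q$-martingale. The increments of $V_i(X')$ have conditional mean zero at light indices, and conditional mean at most $a_ir_i(X')$ in absolute value at heavy ones. Since $V_n=S$ and $\bE_Q\{V_j(X)-V_j(X')\}\leq\sigma_j\leq w_j$, we arrive at
\begin{equation}\label{drift}
\tfrac34u_j\leq w_j+\bE_Q\{G\},\qquad G=\sum_{i\in H}a_ir_i(X').
\end{equation}
We split $\bE_Q\{G\}$ according to the size of $U=\sum_{i>j}a_iv_i$.

\paragraph{Step 3: large $U$.} From $A^Tv\leq v/\rho$ we get
\[
\rho U\leq\sum_{l\geq j}\Delta_lv_l=\chi^{-1}+\sum_{l>j}\Delta_lv_l.
\]
Under $Q$, the conditional expectation of $\rho^{\Delta_iv_i}$ given the joint past is at most $\exp\{(\rho-1)a_iv_i\}$. For light $i$ this holds because $\rho^{v_i}-1\leq(\rho-1)v_i$, and for heavy $i$ because $\Delta_i=0$. Consequently,
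\[
\bE_Q\exp\Big\{\ln\rho\sum_{i>j}\Delta_iv_i-(\rho-1)U\Big\}\leq1,\qquad\hbox{whence}\qquad\bE_Q\{e^{\nu U}\}\leq\rho^{1/\chi}.
\]
It follows that $\bE_Q\{U\mathbf{1}\{U>K\}\}\leq Ce^{-\nu K/2}$ for all $K\geq0$. By (\ref{Lam}), $G\leq B\Lambda\chi w_jU\leq B\Omega^\alpha u_jU$. Taking $K=(2\alpha/\nu)\ln\Omega+C$ with $C$ large enough, we obtain
\begin{equation}\label{tail}
\bE_Q\{G\,\mathbf{1}\{U>K\}\}\leq u_j/4.
\end{equation}

\paragraph{Step 4: small $U$.} Since $\sum_{i\in H}a_i\leq U$, property (b) gives
\begin{equation}\label{bulk}
\bE_Q\{G\,\mathbf{1}\{U\leq K\}\}\leq e^{K/p_0}\sum_{i>j}\bE_P\{a_ir_i(X')\}.
\end{equation}
In the rest of this step we work under $P$. Let $q'=q/(q-1)$, and define
\[
\bar\Delta_i=\bE_P\{\Delta_i\,|\,X'_{\leq i}\},\qquad \bar a_i=\bE_P\{a_i\,|\,X'_{<i}\}=\bE_P\{\bar\Delta_i\,|\,X'_{<i}\}\quad(i>j),
\]
with $\bar\Delta_j=1$ and $\bar\Delta_l=0$ for $l<j$. By (a), $X'_{>l}$ is independent of $\Delta_l$ given $X'_{\leq l}$. Thus $\bE_P\{\Delta_l\,|\,X'_{<i}\}=\bar\Delta_l$ for $l<i$, and $\bar a_i\leq\sum_lA_{il}\bar\Delta_l$.

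Each value of $X_i'$ has conditional probability at least $p_0$, so $\bar\Delta_i\leq\bar a_i/p_0$. Hence $\bE_P\{\bar\Delta_i^{q'}\}\leq p_0^{1-q'}\bE_P\{\bar a_i^{q'}\}$, and by the choice of $q$,
\[
\|\bar\Delta_i\|_{q'}\leq\sqrt\rho\,\|\bar a_i\|_{q'}\leq\sqrt\rho\sum_lA_{il}\|\bar\Delta_l\|_{q'}.
\]
By induction, all three quantities are at most $T(\sqrt\rho)_{ij}$. H\"older's inequality and (a) now give
\[
\bE_P\{a_ir_i(X')\}=\bE_P\{\bar a_ir_i(X')\}\leq\|\bar a_i\|_{q'}\,p_0^{-1/q}\|r_i\|_q\leq T(\sqrt\rho)_{ij}\|r_i\|_q.
\]
By (\ref{rq}) and (\ref{super}), the sum in (\ref{bulk}) is at most $B^2\Lambda^{1-2/q}w_j$.

Combining this with (\ref{drift}) and (\ref{tail}), and using $\Lambda\geq1$, we find $u_j\leq4B^2e^{K/p_0}\Lambda^{1-2/q}w_j$. Then (\ref{Lam}) yields
\[
\Lambda^{2/q}\leq4B^2\Omega^\alpha e^{K/p_0}=C\Omega^{\alpha(1+2/(\nu p_0))}=C\Omega^{\eta/(2q)}.
\]
This is (\ref{goal}), and (i) is proved.

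\paragraph{(ii).} Let $J(s)=\{i:u_i\geq s\}$, and let $t>0$ maximize $t^{3/4}|J(t)|$. Then $|J(s)|\leq(t/s)^{3/4}|J(t)|$ for all $s>0$. In particular, $\|u\|_\infty\leq tn^{4/3}$, and
\begin{equation}\label{ut}
\|u\|_2\leq\|u\|_1=\int_0^{\|u\|_\infty}|J(s)|\,ds\leq4tn^{4/3}.
\end{equation}
Now put $\chi=64^{-4}$, $K=4\chi^{-3/4}$ and $J_+=J(\chi t)$. The same bound on $|J(s)|$ gives
\begin{equation}\label{counts}
|J_+|\leq{K\over4}|J(t)|,\qquad\sum_{i\notin J_+}u_i\leq\int_0^{\chi t}|J(s)|\,ds\leq{t\over16}|J(t)|.
\end{equation}
View $A$ as the transition matrix of a killed random walk on the indices. For $j\in J_+$, let $\pi_{ij}$ be the probability that the first visit to $J_+$ at a positive time, by the walk started from $i$, is at $j$. Then $\sum_{j\in J_+}\pi_{ij}\leq1$ for every $i$.

For $j\in J(t)$, consider the two couplings with $H=\{i\in J_+:i>j\}$ and $g_j(z)-g_j(z')=u_j$. We have $\bE_Q\{a_i\}\leq A_{ij}+\sum_{l\ \mathrm{light}}A_{il}\bE_Q\{a_l\}$, so $\bE_Q\{a_i\}\leq\pi_{ij}$ by induction. Let
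\[
Y={2\over t}\sum_{i\ \mathrm{light}}u_i\Delta_i+{1\over K}\sum_{i\in H}a_i.
\]
By (\ref{counts}), the average of $\bE_Q\{Y\}$ over $j\in J(t)$ is at most $1/8+1/4$. Hence $Q\{Y\leq1\}\geq1/2$ for some $j\in J(t)$. On this event, $Q$-almost surely, $S(X)-S(X')\geq t/2$, and $dQ/dP\leq e^{K/p_0}$ by (b). Using (a), we get
\[
{t^2\over8}e^{-K/p_0}\leq\bE_P\{(S(X)-S(X'))^2\}\leq{4\over p_0}\Var\,S.
\]
Together with (\ref{ut}), this proves (ii). \qed

\subsection{Quality of parameter recovery}

We return to the process (\ref{model}), with $n=dL$.

\begin{proposition}[Modulus of strong monotonicity]\label{modulus}
For every $\beta\in\cB$ there is a deterministic diagonal matrix $D\succeq I_{n+1}$ whose trace $R$ satisfies
\begin{equation}\label{trace}
nR\leq C\kappa_*^{2+\eta}\ \hbox{ if }b\neq1,\qquad nR\leq Cn^{14/3}\ \hbox{ if }b=1,
\end{equation}
and which has the following property. If $N\geq16dR\ln(2d(n+1)/\epsilon)$, then $\Gamma\succeq D^{-1}/4$ with probability at least $1-\epsilon/2$. On this event,
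\begin{equation}\label{theta}
x^T\Gamma x\geq\|x\|_1^2/(4R)\qquad\forall x\in\bR^{n+1}.
\end{equation}
\end{proposition}

\noindent{\bf Remark.} Let $b<1$. By (\ref{mono}) and (\ref{theta}), the modulus $\theta_1$ of strong monotonicity of $F_k$ in the $\ell_1$-norm is at least $c\,n^{-1-\eta}$. It never exceeds $1/(n+1)$, as is seen by averaging $x^T\Gamma x$ over sign vectors. By the Azuma--Hoeffding inequality, the online error bound $\|F_k(\beta_k)\|_\infty/\theta_1$ of \cite[Proposition 4.2]{JNXX23}, applied location by location, is then of order $n^{1+\eta}/\sqrt N$ up to logarithms. By Theorem \ref{main}.ii, that bound is near-minimax. \hfill$\Box$

\vspace{.1in}
\noindent{\bf Proof.} Fix $t\geq d+1$, condition on $\zeta^{t-d-1}$, and list the $n$ states in $h_t$ chronologically as $X_1,\ldots,X_n$. Then (\ref{dob}) holds, where the entry of $A$ linking $\omega_{t'k}$ to $\omega_{t'-s,\ell}$ is $|\beta^s_{k\ell}|$. This matrix depends neither on $t$ nor on the past. Its row sums are at most $b$, and $A^d=0$.

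Let $\eta'>0$ be small. If $b<1$, take $\rho=b^{-1/2}$; if $b>1$, take $\rho=b^{\eta'}$. In both cases $\tau\leq\sum_{m<d}(\rho b)^m$, so $n\tau\leq C\kappa_*^{1+\eta'}$. Since $\sum_j\tau_j\leq n\tau$, Proposition \ref{reverse}.i, applied with $\eta'$, provides numbers $D_j\geq1$ such that
\[
\Var\Big\{\sum_{j=1}^nx_jX_j\Big\}\geq2\sum_{j=1}^n{x_j^2\over D_j},\qquad R_0:=\sum_{j=1}^nD_j\leq{C(n\tau)^{2+\eta'}\over n}.
\]
For $b=1$, Proposition \ref{reverse}.ii gives the same variance bound with $D_j=Cn^{8/3}$.

To include the intercept, let $\psi^2$ be the conditional expectation of $(x^Th_t)^2$, where $x=[x_0;x_1;\ldots;x_n]$. Then $|x_0|\leq\psi+\sum_{j\geq1}|x_j|\leq2\sqrt{R_0}\,\psi$. With $D_0=8R_0$ and $D=\mathrm{Diag}(D_0,\ldots,D_n)$, we conclude that
\begin{equation}\label{cond}
\bE\{h_th_t^T\,|\,\zeta^{t-d-1}\}\succeq D^{-1},\qquad t\geq d+1.
\end{equation}
The trace $R=9R_0$ satisfies (\ref{trace}) when $(1+\eta')(2+\eta')\leq2+\eta$.

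Next we use the matrix Chernoff argument of \cite{AW02}. Split $\{d+1,\ldots,N\}$ into residue classes modulo $d$. Each class has $m\geq N/(2d)$ elements. The matrices $G_t=R^{-1}D^{1/2}h_th_t^TD^{1/2}$ satisfy $0\preceq G_t\preceq I$, so $e^{-G_t}\preceq I-(1-e^{-1})G_t$. The earlier matrices of the same class are functions of $\zeta^{t-d-1}$. Applying the Golden--Thompson inequality and (\ref{cond}) repeatedly, we get for the sum over one class
\[
\bE\,\Tr\exp\Big\{-\sum_tG_t\Big\}\leq(n+1)\exp\{-(1-e^{-1})m/R\}.
\]
By Markov's inequality, $\sum_tG_t\succeq{m\over2R}I$ except with probability $(n+1)e^{-m/(8R)}\leq\epsilon/(2d)$. Summing over the classes gives $\Gamma\succeq D^{-1}/4$. Finally, (\ref{theta}) follows from $\|x\|_1^2\leq R\,x^TD^{-1}x$. \qed

\vspace{.1in}
\noindent{\sl Proof} of Theorem \ref{main}.i. We use the self-normalized bound of \cite[Theorem 1]{APS11}. It states that if $h_t$ are predictable, $\xi_t$ are adapted and conditionally centered 1-sub-Gaussian, and $V\succ0$ is deterministic, then $y=\sum_{t\leq N}h_t\xi_t$ satisfies, with probability at least $1-\epsilon'$,
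\[
y^T(V+N\Gamma)^{-1}y\leq\ln\det(I+NV^{-1}\Gamma)+2\ln(1/\epsilon').
\]
For each $k$, take $\xi_t=\phi(h_t^T\beta_k)-\omega_{tk}$, which is 1-sub-Gaussian by Hoeffding's lemma, together with $V=ND^{-1}/4$ and $\epsilon'=\epsilon/(2L)$. Then $y=NF_k(\beta_k)$. The determinant is at most $(1+4R)^{n+1}$, because $\Tr(D\Gamma)=R$.

Let $N$ be as in Proposition \ref{modulus}. With probability at least $1-\epsilon$, we have both $V\preceq N\Gamma$ and, for all $k$,
\[
F_k(\beta_k)^T\Gamma^{-1}F_k(\beta_k)\leq{2\over N}\big[(n+1)\ln(1+4R)+2\ln(2L/\epsilon)\big].
\]
For $x=\widehat\beta_k-\beta_k$, the VI and (\ref{mono}) give $\gamma\,x^T\Gamma x\leq-\langle F_k(\beta_k),x\rangle$. Hence $x^T\Gamma x\leq\gamma^{-2}F_k(\beta_k)^T\Gamma^{-1}F_k(\beta_k)$, and (\ref{theta}) yields
\[
\|\widehat\beta-\beta\|^2\leq C\,nR\ln(2R)\ln(2/\epsilon)/N.
\]
For smaller $N$ this inequality holds trivially: since $R>n\geq d$, its right-hand side exceeds $4b^2$ when $C$ is large. It remains to insert (\ref{trace}). \qed

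\section{Lower Bounds: Hard Spatio-Temporal Processes}\label{sec:lower}

\subsection{A network that cancels its own noise}

In this subsection $\phi$ is sigmoidal and $b>1$. A {\sl layered network} is a finite family of $\pm1$-valued variables, called {\sl spins}, placed on levels $0,1,2,\ldots$ A {\sl signal} is an affine function of the spins. Its {\sl weight} is the $\ell_1$-norm of its coefficients, including the constant term. Given the lower levels, the spins of a level are independent, and each has mean $\phi(x)$, where $x$ is a signal of weight at most $b$ involving only lower levels.

\begin{proposition}[An almost exact linear relation]\label{network}
For every $\eta\in(0,1)$ there are $C_0$ and $d_0$ such that the following holds for $d\geq d_0$. There is a layered network with at most $d^{C_0}$ spins on levels $0,\ldots,d-1$, and a signal $S$ of weight $1$ without constant term, such that
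\[
\bE\{S^2\}\leq b^{-(2-\eta)d}.
\]
Moreover, one coefficient of $S$ is at least $\phi(1)/6$.
\end{proposition}

\noindent{\bf Remark.} The average of a first group of spins cancels a given spin up to a small error. The network amplifies this error $d$ times, a second group cancels the result, and so on. Repeated amplification of a residual is the principle of algorithmic analog-to-digital converters; see, e.g., \cite{DDGV06}. Computing reliably with averages of noisy elements is von Neumann's multiplexing \cite{vN56}, and thresholds for noisy computation are studied in \cite{ES99}. The difficulty here is to use almost the full gain $b$ of every level. We therefore amplify in the linear regime, remove distortion by Richardson extrapolation, and only occasionally pause to round the residual to its exact value. \hfill$\Box$

\vspace{.1in}
\noindent{\bf Proof.} Let $f(x)=\phi(bx)$; this function is $b$-Lipschitz on $\bR$. Fix an integer $r\geq1$, to be chosen at the end, and put
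\[
q=r+8,\qquad K=2^q+1,\qquad M=d^6.
\]
Constants in $O(\cdot)$ depend only on $\phi$, $b$ and $r$, and $d$ is large in terms of these.

\paragraph{Linear amplification.} Let $P_k(z)=f^k(b^{-k}z)$. On a complex disc $|z|\leq\varrho_0$, the link is analytic and satisfies $|\phi(z)|\leq|z|e^{|z|}$. Choose $0<\varrho\leq\varrho_0/2$ with $2\varrho b/(b-1)\leq\ln2$. For $|z|\leq\varrho$ and $z_i=f^i(b^{-k}z)$, induction on $i\leq k$ gives
\[
|z_i|\leq b^{i-k}|z|\exp\Big\{b\sum_{l<i}|z_l|\Big\}\leq2b^{i-k}|z|.
\]
Thus all $P_k$ are analytic and bounded by $2\varrho$ on one disc. They are odd, and $P_k'(0)=1$.

The numbers $c_j=(-1)^{j-1}\binom{q}{j}/j$, $1\leq j\leq q$, satisfy $\sum_j|c_j|\leq2^q$, $\sum_jc_jj=1$, and $\sum_jc_jj^i=0$ for $2\leq i\leq q$. By Cauchy's estimates, uniformly in $k$ as $z\to0$,
\begin{equation}\label{amp}
P_k(z)=z+O(|z|^3),\qquad\sum_{j=1}^qc_jP_k(jz)=z+O(|z|^{q+1}).
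\end{equation}

\paragraph{Computing a sign.} On $\bR_+$ the function $f$ is increasing, strictly concave and less than 1, and $f'(0)>1$. So it has a unique positive fixed point $x_*$, and $\lambda=f'(x_*)\in(0,1)$. Choose $x_1\in(0,x_*)$ with $f'(x_1)<1$. On $(0,x_1]$ we have $f(x)/x\geq f(x_1)/x_1>1$, and $f$ is a contraction of $[x_1,1]$ into itself. Hence there is $C_1$, depending only on $\phi$ and $b$, such that
\[
|f^{k_1}(x)-x_*|\leq1/d\quad\hbox{for }d^{-7}\leq x\leq1,\qquad k_1=\lceil C_1\log_bd\rceil.
\]
Define $c_0',\ldots,c_q'$ by $\sum_jc_j's^j=\prod_{i=1}^q(s-\lambda^i)/(1-\lambda^i)$; their sum is 1. If a smooth function $g$ vanishes to order $i$ at $x_*$, then $g\circ f-\lambda^ig$ vanishes to order $i+1$. Starting from $g(x)=x-x_*$ and applying this for $i=1,\ldots,q$, we get $\sum_jc'_jf^j(x)=x_*+O(|x-x_*|^{q+1})$. Since $f$ is odd,
\begin{equation}\label{sgn}
{1\over x_*}\sum_{j=0}^qc_j'f^{k_1+j}(x)=\sign(x)+O(d^{-q-1})\qquad\hbox{for }d^{-7}\leq|x|\leq1.
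\end{equation}

\paragraph{Units and chains.} A {\sl unit} takes as input a signal $x$ of weight at most 1. It consists of $W=\lceil d^{2(q+C_1+4)}\rceil$ new spins on one level, each with mean $f(x)$. Its output is their average, a signal of weight 1. A {\sl chain} is a sequence of units on consecutive levels, each fed by the previous one. Apart from one spin on level 0, the network will consist of units and of {\sl groups} of $M$ spins with a common mean.

Let $\mathcal{E}$ be the event that the output of every unit is within $d/\sqrt W$ of its conditional mean, and the average of every group is within $d/\sqrt M=d^{-2}$ of its conditional mean. By Hoeffding's inequality, each of these requirements fails with probability at most $2e^{-d^2/2}$.

All our chains have length at most $(C_1+2)\log_bd$. On $\mathcal{E}$, the $i$-th output of a chain with input $x$ therefore differs from $f^i(x)$ by at most
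\begin{equation}\label{noise}
{d\over\sqrt W}\cdot{b^i\over b-1}=O(d^{-q-1}).
\end{equation}
Below, statements about the sizes of signals refer to $\mathcal{E}$; the architecture itself is deterministic.

\paragraph{The residuals.} Level 0 holds a single spin $X_0$ with mean zero. Let $\alpha=\lfloor M\phi(1)\rfloor/M$. Level 1 holds a group with mean $\phi(-\phi^{-1}(\alpha)X_0)=-\alpha X_0$; denote its average by $Y_0$. We shall add further groups, with averages $Y_1,Y_2,\ldots$, and define the residuals
\[
a_0=\alpha X_0+Y_0,\qquad a_{s+1}=d\,a_s+Y_{s+1}.
\]
Note that $Ma_s$ is always an integer. The weight of $a_s$ grows exponentially with $s$, so the network works with a {\sl proxy} $\tilde a$ instead. This is a signal of weight at most $K$, and we maintain the inequalities
\begin{equation}\label{inv}
|a_s|\leq2d^{-2},\qquad|\tilde a-a_s|\leq d^{-7}.
\end{equation}
Initially $\tilde a=a_0$. Two operations are used, each placed above all existing levels.

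\paragraph{Cancellation step.} Let $k=\lceil\log_b(qKd)\rceil$. For $j=1,\ldots,q$ in parallel, feed the signal $jd\,b^{-k}\tilde a$, whose weight is at most 1, into a chain of length $k$. Denote the last output of this chain by $y_j$. By (\ref{inv}), $|d\tilde a|\leq3/d$, so (\ref{amp}) and (\ref{noise}) give
\[
y_1=d\tilde a+O(d^{-3}),\qquad\Big|\sum_jc_jy_j-d\tilde a\Big|\leq d^{-q}.
\]
On the next level, place a group with mean $\phi(-y_1)=-d\tilde a+O(d^{-3})$, and let $Y_{s+1}$ be its average. Then
\[
|a_{s+1}|\leq d\,|a_s-\tilde a|+O(d^{-3})+d^{-2}\leq2d^{-2}.
\]
The new proxy is $\sum_jc_jy_j+Y_{s+1}$, of weight at most $K$. If the old proxy had error $e$, the new one has error at most $de+d^{-q}$. The step uses $k+1$ levels.

\paragraph{Rounding step.} Let $l$ run over the $4d^4$ numbers of the form integer $+\,1/2$ with $|l|<2d^4$. Since $Ma_s$ is an integer of magnitude at most $2d^4$,
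\begin{equation}\label{thermo}
a_s={1\over2M}\sum_l\sign(Ma_s-l).
\end{equation}
The signal $x_l=(\tilde a-l/M)/(K+1)$ has weight at most 1. By (\ref{inv}) and $|a_s-l/M|\geq d^{-6}/2$, it has the sign of $Ma_s-l$, and $d^{-7}\leq|x_l|\leq1$. Feed all $x_l$ in parallel into chains of length $k_1+q$. In (\ref{thermo}), replace each sign by the combination (\ref{sgn}) of the outputs of the corresponding chain. The resulting signal is the new proxy. Its weight is $O(d^{-2})\leq K$, and its error is at most $d^{-q}$. The step uses $k_1+q$ levels.

\paragraph{Assembling the network.} A {\sl round} consists of $r$ cancellation steps followed by one rounding step. Each round starts with proxy error at most $d^{-q}$. During the round the error stays below $2d^{r-q}\leq d^{-7}$, so (\ref{inv}) holds throughout. A round uses
\[
r(k+1)+k_1+q\leq(r+C_1+1)\log_bd
\]
levels. Hence $\lfloor(d-2)/((r+C_1+1)\log_bd)\rfloor$ rounds fit on levels $2,\ldots,d-1$. Let $m$ be the total number of cancellation steps in these rounds. Since $C_1$ does not depend on $r$, we can fix $r$ with $r/(r+C_1+1)>1-\eta/2$. Then, for large $d$,
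\[
d^m\geq d^{-r}b^{(d-2)r/(r+C_1+1)}\geq b^{(1-\eta/2)d}.
\]
Every level has at most $4d^4W$ spins, so the network has at most $d^{C_0}$ spins for a suitable $C_0$.

The signal
\[
d^{-m}a_m=\alpha X_0+\sum_{s=0}^md^{-s}Y_s
\]
has weight between 1 and 3. Let $S$ be this signal divided by its weight. The coefficient of $X_0$ in $S$ is at least $\alpha/3\geq\phi(1)/6$. We have $|S|\leq2d^{-2-m}$ on $\mathcal{E}$ and $|S|\leq1$ everywhere. Therefore
\[
\bE\{S^2\}\leq4d^{-4}b^{-(2-\eta)d}+2d^{C_0}e^{-d^2/2}\leq b^{-(2-\eta)d}
\]
for large $d$. \qed

\subsection{From networks to processes}\label{sec:embed}

The passage to sample complexity uses Assouad's method; see \cite{Tsy09}.

\begin{proposition}[Linear relations hide parameters]\label{assouad}
Consider a stationary process of the form {\rm(\ref{model})} on locations $1,\ldots,L-1$, indexed by all integers $t$, with $\|\beta_k\|_1\leq b$. Let $u_1,\ldots,u_J\in\bR^{n+1}$ have disjoint supports that involve only these locations. Assume that $\|u_j\|_1=1$ and $\bE\{(u_j^Th_t)^2\}\leq\psi^2$ for all $j$. Then, for $0<\delta\leq b/8$,
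\[
N_*(\delta)+d\geq{p_0J^2\over256\,\delta^2\psi^2}.
\]
\end{proposition}

\noindent{\bf Proof.} Put $\mu=8\delta/J$. For $\theta\in\{0,1\}^J$, add a location $L$ that influences nobody and has parameter $\beta_L=\mu\sum_j\theta_ju_j$. The full parameter lies in $\cB$. We take the initial fragment from the resulting stationary process.

Given the other locations at all times, the states of location $L$ are independent. The Kullback--Leibler divergence between spins with means $m,m'\in[-1+2p_0,1-2p_0]$ is at most $(m-m')^2/(2p_0)$. So if $\theta$ and $\theta'$ differ in one entry, the divergence between the corresponding laws of the observations is at most
\begin{equation}\label{KL}
(N+d)\mu^2\psi^2/(2p_0).
\end{equation}
Suppose that this is at most $1/8$ for $N=N_*(\delta)$. By Pinsker's inequality, the two laws are within $1/4$ in total variation. For uniformly random $\theta$, every guess of $\theta$ then has at least $3J/8$ wrong entries in expectation.

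Now take an estimate from the definition of $N_*(\delta)$. Guess $\theta_j$ according to which of $0$ and $\mu u_j$ is $\ell_1$-closer to $\widehat\beta_L$ on the support of $u_j$. Each wrong guess contributes at least $\mu/2$ to $\|\widehat\beta_L-\beta_L\|_1$. With probability at least $9/10$ there are thus at most $2\delta/\mu=J/4$ wrong guesses. Their expected number is at most $J/4+J/10<3J/8$, a contradiction. Hence (\ref{KL}) exceeds $1/8$, which gives the claim. \qed

\vspace{.1in}
\noindent{\sl Proof} of Theorem \ref{main}.ii--iii.

(ii): Let the first $L-1$ locations have zero parameters, and let $u_j$ be the $J=d(L-1)$ coordinate vectors that refer to them. Proposition \ref{assouad} with $\psi=1$ gives
\[
N_*(\delta)+d\geq{p_0(dL)^2\over1024\,\delta^2}\geq(dL)^2\geq2d.
\]
Thus $N_*(\delta)\geq d$, so that $2N_*(\delta)\geq N_*(\delta)+d$, and (ii) follows.

(iii): Apply Proposition \ref{network} with $\eta/2$ in place of $\eta$. For $d<d_0$ the claim follows from (ii), so let $d\geq d_0\geq2$ and $L\geq d^{C_0+1}$.

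We turn the network into a process. Assign a location to each spin $v$, and let $\ell(v)$ be the level of $v$. If $v'$ enters the input signal of $v$, use the same coefficient in (\ref{model}) at lag $\ell(v)-\ell(v')$; constant terms become intercepts. Let $X^{(i)}$, $i\in\mathbf{Z}$, be independent copies of the network, and set
\[
\omega_{tv}=X_v^{(t-\ell(v))}.
\]
Time $t$ reveals level $t-i$ of copy $i$, whose lower levels were revealed earlier. So this is a stationary process obeying (\ref{model}). Define $u$ by giving location $v$, at lag $d-\ell(v)$, the coefficient of $v$ in $S$. Then $\|u\|_1=1$, and $u^Th_t=S(X^{(t-d)})$ at every time $t$.

The first $L-1$ locations can hold $J=\lfloor(L-1)/d^{C_0}\rfloor\geq L/(4d^{C_0})$ disjoint copies of this process; unused locations get zero parameters. Proposition \ref{assouad} with $\psi^2=b^{-(2-\eta/2)d}$, together with $N_*(\delta)\geq d$, gives
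\[
\delta^2N_*(\delta)\geq c\,L^2d^{-2C_0}b^{(2-\eta/2)d}\geq c\,(dLb^d)^{2-\eta}.\eqno\Box
\]

\noindent{\bf Remark.} Take $J=1$ and $\mu=1$ in (\ref{KL}). We get two stationary processes. In the first, location $L$ has no inputs at all. In the second, it has an input of strength at least $\phi(1)/6$. Telling them apart requires at least $c\,b^{(2-\eta)d}$ observations, although in both processes the past and the future are independent once they are more than $d$ steps apart. \hfill$\Box$

\vspace{.1in}
\noindent{\bf Remark.} In Theorem \ref{main}.iii, $L$ must grow with $d$. Indeed, the column sums of $A$ are at most $bL$, so flipping one state changes the conditional probability of a window of $d$ observations by a factor of at most $p_0^{-1}e^{bL/p_0}$. As for Ising models \cite{KM17}, conditioning on all states but one gives $\Var\,S\geq c(L)\|u\|_\infty^2$. The arguments of Section \ref{sec:upper} then yield a sample size polynomial in $d$ for every fixed $L$. \hfill$\Box$

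\section{Conclusion}

We have shown that an $\ell_1$-bound $b$ on the incoming weights is enough to control the modulus of strong monotonicity in a Bernoulli GGLM. For sigmoidal links, the sample complexity is polynomial exactly when $b\leq1$. Above this threshold it grows as $b^{2d}$, up to an arbitrarily small change in the exponent. The VI estimate is near-minimax on both sides.

Our constants are not optimized, and the lower bound concerns the worst case, so online bounds remain the tool for a given data set. Three questions are left open. At $b=1$, the exponent of $dL$ is only located between 2 and 5. For $b>1$, we have not found the sample complexity when $L$ grows more slowly than $d^C$. Poisson processes, whose state probabilities are not bounded below, are not covered.

\end{document}
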